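\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\yd}{y^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\R}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{xmpl}{Example}

\title[A factorial threshold for regularization with an $\ell^0$-term]{Tikhonov regularization with $\ell^0$-term and $\ell^p$-penalty: a factorial decay threshold for worst-case $\ell^1$-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the sparsity assumption can be relaxed in Tikhonov regularization with the penalty $\|x\|_{\ell^0}+\frac\eta p\|x\|_{\ell^p}^p$, $1\le p\le2$, and a misfit exponent $1<q<\infty$. The operators $A:\ell^2\to\ell^q$ satisfy $\|Ae_k\|\le Mk^{-s}$ and $e_k=A^*\omega_k$ with $\|\omega_k\|\le Mk^{s+a}$, where $a>0$, $s\ge0$, and $s>1/q-1/2$ if $q<2$. The solutions satisfy $|\xdag_k|\le(k!)^{-b}$. For fixed $\eta$ and large $M$, consider the worst-case $\ell^1$-error at noise level $\delta$ under the best parameter choice. It does not tend to zero if $b\le a/2$. It has the exact order $(\log\log\frac1\delta/\log\frac1\delta)^{(2b-a)q/p}$ if $a/2<b\le a$, and it equals $\delta^{1-a/b+o(1)}$ if $b>a$. For $p=q=2$, tuning $\eta$ as well gives the exact exponent $\max\{1/2,1-a/b\}$. Finally, we construct divergent examples for every fixed convex, lower semi-continuous and stabilizing complementary penalty that is finite on $\ell^1$. For $q=2$, they include geometrically decaying solutions and compact operators equivalent to a diagonal one.
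\end{abstract}

\maketitle

\section{Introduction}\label{se1}

Sparsity promoting penalties are a standard tool for ill-posed operator equations. The most direct one counts the nonzero components, but this count alone does not yield a regularization method \cite[Section~5.2]{Lorenz08}. Stability was restored in \cite{WLMC13} by adding the squared $\ell^2$-norm. Wang, Lu, Hofmann and Cheng \cite{WLHC} then admitted general convex stabilizing terms and proved a linear convergence rate in $\ell^1$ for sparse solutions. Solutions in applications are seldom exactly sparse, so one would like to replace sparsity by fast decay. For the $\ell^1$-penalty this is possible \cite{BFH13,FG18}. We show that an $\ell^0$-term behaves very differently.

Let $A:\ell^2\to Y$ be an injective bounded linear operator with non-closed range in a Banach space $Y$ with norm $\|\cdot\|$. All spaces are real. We seek the solution $\xdag$ of $Ax=y$ from data with
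\begin{equation}\label{eq:noise}
\|\yd-A\xdag\|\le\delta .
\end{equation}
The regularized solutions $\xad$ are the global minimizers over $\ell^2$ of
\begin{equation}\label{eq:Tik}
\Phi_\alpha^\delta(x):=\frac1q\|Ax-\yd\|^q+\alpha\big(\|x\|_{\ell^0}+\R(x)\big),\qquad 1<q<\infty,\quad\alpha>0,
\end{equation}
where $\|x\|_{\ell^0}$ is the number of nonzero components of $x$. Except in Theorem~\ref{thm:general}, we take
\begin{equation}\label{eq:R}
\R(x)=\frac\eta p\|x\|_{\ell^p}^p,\qquad 1\le p\le2,\quad\eta>0 .
\end{equation}
Let $e_k$ be the unit sequences in $\ell^2$. Theorem~1 of \cite{WLHC} gives $\|\xad-\xdag\|_{\ell^1}=\mathcal O(\delta)$, for suitable $\alpha$, under three main hypotheses: $\xdag$ is sparse, $e_k=A^*\omega_k$ for all $k$, and a subgradient of $\R$ at $\xdag$ lies in the range of $A^*$.

Our aim is to find the exact price of dropping the first hypothesis. We keep the second in the quantitative form
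\[
\|Ae_k\|\le Mk^{-s},\qquad \|\omega_k\|_{Y^*}\le Mk^{s+a},\qquad s\ge0,\quad a>0,
\]
and consider solutions with $|\xdag_k|\le(k!)^{-b}$, $b>0$. For $p>1$ the third hypothesis then holds automatically. Put
\[
E(\delta):=\sup_{A,\,\xdag,\,\yd}\ \inf_{\alpha>0}\|\xad-\xdag\|_{\ell^1},
\qquad
L=L(\delta):=\frac{\log(1/\delta)}{\log\log(1/\delta)},
\]
where the supremum runs over these operators and solutions and over all data with \eqref{eq:noise}. Since $\alpha$ is chosen last, a lower bound for $E$ applies to every parameter choice rule. Let $\eta$ be fixed, let $M$ be sufficiently large, let $Y=\ell^q$, and let $s>1/q-1/2$ if $q<2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, as $\delta\to0$,
\begin{equation}\label{eq:main}
\begin{aligned}
E(\delta)&\ge c>0 &&\text{if } b\le a/2,\\
E(\delta)&\asymp L^{-(2b-a)q/p} &&\text{if } a/2<b\le a,\\
E(\delta)&=\delta^{1-a/b+o(1)} &&\text{if } b>a,
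\end{aligned}
\end{equation}
however the minimizers are selected. The upper bounds hold for every $Y$ and every $M$. The first two lower bounds are each realized by one operator and one solution, and the first even by exact data. Thus no geometric decay rate guarantees convergence, and the threshold is the decay $(k!)^{-a/2}$.

This is far from what the data allow. Burger, Flemming and Hofmann \cite[Theorem~5.2 and Proposition~3.2]{BFH13} proved that, if $e_k=A^*\omega_k$ for all $k$ and $\|Ae_k\|\to0$, the $\ell^1$-penalty with a suitable parameter choice has an error of order at most
\[
\inf_{n}\Big(\sum_{k>n}|\xdag_k|+\delta\sum_{k\le n}\|\omega_k\|_{Y^*}\Big).
\]
On our classes with $s>0$ this is $\mathcal O(\delta L^{s+a+1})$ for every $b>0$. Since \eqref{eq:main} includes $p=1$, adding the $\ell^0$-term can turn an almost linear rate into divergence.

For non-sparse solutions the $\ell^0$-term is oversmoothing, that is, infinite at $\xdag$. The closest positive result known to us is due to Plato and Hofmann \cite{PH25}. They obtain H\"older rates for the pure $\ell^0$-penalty when $\|Ax\|$ is equivalent to an unweighted $\ell^r$-norm of $x$, which excludes compact operators. Miller and Hohage \cite{MH21} treat oversmoothing weighted $\ell^1$-penalties under a two-sided estimate by a weighted $\ell^2$-norm. We show that such a weighted estimate does not ensure $\ell^1$-convergence for \eqref{eq:Tik}.

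Two ideas are borrowed. As in \cite{MH21,PH25}, our upper bounds compare the minimizer with a truncation of $\xdag$. Our lower bounds use columns of $A$ that imitate other columns. Devices of this kind appear in \cite[Section~5.2]{Lorenz08} and, for greedy algorithms, in \cite{DT96}. Here they have to act for all $\alpha$ at once while respecting the bounds on $\omega_k$.

Section~\ref{se2} contains the assumptions and the construction. The rates \eqref{eq:main} are proved in Section~\ref{se3}. In Section~\ref{se4} we take $p=q=2$ and find the best exponent when the weight $\eta$ is tuned too. Section~\ref{se5} treats general convex functionals and discusses the scope of the results.

\section{A construction with decoy columns}\label{se2}

We begin with the classes of operators and solutions.

\begin{assumption}\label{ass:A}
Let $s\ge0$, $a\ge0$ and $M\ge1$. The operator $A:\ell^2\to Y$ is linear and bounded with non-closed range, and there are $\omega_k\in Y^*$ such that
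\[
e_k=A^*\omega_k,\qquad\|Ae_k\|\le Mk^{-s},\qquad\|\omega_k\|_{Y^*}\le Mk^{s+a}\qquad(k\in\mathbb N).
\]
We then write $A\in\A(s,a,M)$.
\end{assumption}

Such an operator is injective, because
\begin{equation}\label{eq:coord}
|x_k|\le Mk^{s+a}\|Ax\|\qquad(x\in\ell^2,\ k\in\mathbb N).
\end{equation}
The exponent $a$ measures how fast the columns may lose their linear independence. The operator $\operatorname{diag}(k^{-s})$ on $\ell^2$, $s>0$, has $a=0$. The Ces\`aro operator $(Ax)_n=\frac1n\sum_{k\le n}x_k$ on $\ell^2$ belongs to $\A(\frac12,\frac12,\sqrt2)$.

\begin{assumption}\label{ass:x}
For some $b>0$, the solution belongs to
\[
\X_b:=\{x\in\ell^2:\ |x_k|\le(k!)^{-b}\text{ for all }k\}.
\]
\end{assumption}

\begin{remark}
Let $p>1$. The subgradient of \eqref{eq:R} at $\xdag\in\X_b$ has the components $\xi_k=\eta|\xdag_k|^{p-1}\operatorname{sgn}\xdag_k$. The series $w=\sum_k\xi_k\omega_k$ converges absolutely, and $\xi=A^*w$. So sparsity is the only hypothesis of \cite[Theorem~1]{WLHC} that we give up.
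\end{remark}

The next assumption is needed only for the lower bounds.

\begin{assumption}\label{ass:Y}
We have $Y=\ell^q$, and $s>1/q-1/2$ if $q<2$.
\end{assumption}

It ensures, by H\"older's inequality if $q<2$, that $\operatorname{diag}(k^{-s}):\ell^2\to\ell^q$ is bounded, and compact if $s>0$. We write $f_k$ for the unit sequences in $\ell^q$ and in its dual.

Minimizers of \eqref{eq:Tik} exist for all $\alpha>0$ and $\yd\in Y$ whenever $\R$ is proper, non-negative, convex, lower semi-continuous on $\ell^2$ and stabilizing, that is, has bounded sublevel sets \cite[Lemma~2]{WLHC}. This covers \eqref{eq:R}. We often replace $\alpha$ by
\[
\lambda:=(q\alpha)^{1/q},\qquad\text{so that}\qquad
\alpha^{-1}\Phi_\alpha^\delta(x)=\big(\|Ax-\yd\|/\lambda\big)^q+\|x\|_{\ell^0}+\R(x).
\]
The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\delta$, $\alpha$ or running indices.

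\begin{xmpl}\label{ex}
Let Assumption~\ref{ass:Y} hold, let $0\le b\le a\le2b$ and $s+a>0$, and put $\nu:=(2b-a)q/p$. For $0<\tau\le1$ and a small $\vartheta>0$, define
\[
u_k:=\vartheta^k(k!)^{-b},\qquad \varepsilon_k:=\vartheta^2k^{-a}u_k,\qquad t_k:=\tau k^{-\nu},\qquad d_k:=\varepsilon_k/t_k .
\]
If $\vartheta\le2^{-b}/12$, direct substitution gives
\begin{gather}
u_{k+1}\le\tfrac12u_k,\qquad \varepsilon_{k+1}\le\tfrac12\varepsilon_k,\qquad u_{k+2}\le\varepsilon_k\le\tfrac1{12}u_{k+1},\label{eq:F1}\\
\frac{u_{k+1}}{\varepsilon_{k-1}}=\frac{(k-1)^a}{(k(k+1))^b}\ge8^{-b}k^{a-2b}\qquad(k\ge2),\label{eq:F2}\\
2^{-a}\vartheta(k+1)^{-b}\le d_{k+1}/d_k\le2^\nu\vartheta.\label{eq:F3}
\end{gather}
We also require that $d_1=\vartheta^3/\tau$ and $2^\nu\vartheta$ be at most $4^{-(s+a)}$. Then the integers
\[
n_k:=\big\lceil d_k^{-1/(s+a)}\big\rceil,\qquad m_k:=n_k+1
\]
satisfy $n_k\ge4^k$, $n_{k+1}>4(n_k-1)>m_k$, and
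\begin{equation}\label{eq:F4}
n_k^{-(s+a)}\le d_k\le2^{s+a}m_k^{-(s+a)}.
\end{equation}
Let $i_1<i_2<\cdots$ enumerate the integers $\ge2$ that are neither an $n_j$ nor an $m_j$. Define
\begin{equation}\label{eq:A}
\begin{aligned}
Ae_{i_k}&:=i_k^{-s}f_{i_k},&\qquad Ae_{n_k}&:=t_k^{-1}\big(u_kf_{i_k}+u_{k+1}f_{i_{k+1}}+\varepsilon_kf_{n_k}\big),\\
Ae_1&:=f_1,& Ae_{m_k}&:=d_k\big(k^{-2}f_1+f_{m_k}\big),
\end{aligned}
\end{equation}
and
\[
x^*:=\sum_ki_k^su_ke_{i_k},\qquad y^*:=Ax^*=\sum_ku_kf_{i_k}.
\]
We call $Ae_{n_k}$ a \emph{decoy column}. With the single coefficient $t_k$, it reproduces two components of $y^*$ up to an error $\varepsilon_k$. The columns $Ae_{m_k}$ will carry the noise, and their coupling to $f_1$ matters only in Section~\ref{se4}.
\end{xmpl}

\begin{lemma}\label{lem:class}
Let $\tau,\gamma\in(0,1]$ be given and let $\vartheta$ be sufficiently small. Then the operator \eqref{eq:A} belongs to $\A(s,a,M_0)$ with $M_0=3\cdot2^{s+a}\vartheta^{-2}$, and it is compact if $s>0$. Moreover, $i_k\le6k$ and $0\le x_n^*\le\gamma^n(n!)^{-b}$ for all $k$ and $n$.
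\end{lemma}

\begin{proof}
We have
\[
\|Ae_{n_k}\|\le3u_k/t_k=3\vartheta^{-2}k^ad_k,\qquad\|Ae_{m_k}\|\le2d_k .
\]
By \eqref{eq:F4} and $k\le n_k$, all columns satisfy $\|Ae_n\|\le M_0n^{-s}$. Since $d_k\le4^{-k(s+a)}$, the two displayed sequences are summable. The remaining columns are those of $\operatorname{diag}(k^{-s})$. Hence $A$ is bounded, and compact if $s>0$. Set
\begin{gather*}
\omega_1:=f_1-\sum_kk^{-2}f_{m_k},\qquad\omega_{m_k}:=d_k^{-1}f_{m_k},\qquad\omega_{n_k}:=d_k^{-1}f_{n_k},\\
\omega_{i_k}:=i_k^s\Big(f_{i_k}-\frac{u_k}{\varepsilon_k}f_{n_k}-\frac{u_k}{\varepsilon_{k-1}}f_{n_{k-1}}\Big),
\end{gather*}
where the last term is omitted for $k=1$. These functionals are biorthogonal to the columns \eqref{eq:A}, so $A^*\omega_n=e_n$. We have $\|\omega_1\|_{Y^*}\le3$ and $\|\omega_{i_k}\|_{Y^*}\le3\vartheta^{-2}i_k^{s+a}$, and the other norms are controlled by \eqref{eq:F4}. The range is not closed, because $A$ is injective and $\|Ae_{m_k}\|\to0$.

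Counting the integers in $[1,i_k]$ and using $n_j\ge4^j$, we get $i_k\le k+1+\log_2i_k$. This implies first $i_k\le6k$ and then $i_k-k\le1+\log_2(6k)$. Therefore
\[
\gamma^{-i_k}\,i_k^s\,(i_k!/k!)^b\le\gamma^{-6k}(6k)^{s+b+b\log_2(6k)}\le C_0^k,
\]
where $C_0$ depends only on $\gamma,s,b$. The bound on $x^*$ follows for $\vartheta\le1/C_0$.
\end{proof}

From now on, $\vartheta$ is as in Lemma~\ref{lem:class}, with $\gamma=1$ unless stated otherwise. The next lemma is the basis of the lower bounds. It says that, at every small scale $\lambda$, using a decoy is cheaper than staying close to $x^*$. It does not involve $\R$.

\begin{lemma}\label{lem:gap}
In Example~\ref{ex}, let $k\ge2$ and $6\varepsilon_k\le\lambda<6\varepsilon_{k-1}$. Put $c_0:=\frac12(12\cdot8^b)^{-q}$ and
\[
\Psi(x):=\big(\|Ax-y^*\|/\lambda\big)^q+\|x\|_{\ell^0},\qquad z:=\sum_{j<k}x^*_{i_j}e_{i_j}+t_ke_{n_k}.
\]
Then $\Psi(z)\le k+1$, and
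\begin{equation}\label{eq:gap}
\Psi(x)\ge\Psi(z)+c_0k^{-(2b-a)q}\qquad\text{whenever}\quad\|x-x^*\|_{\ell^\infty}\le t_{k+1}/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g:=\min\{1,(u_{k+1}/(2\lambda))^q\}$. By \eqref{eq:F1} and $\lambda\ge6\varepsilon_k$,
\[
\|Az-y^*\|^q=\varepsilon_k^q+\sum_{j\ge k+2}u_j^q\le3\varepsilon_k^q,\qquad(\varepsilon_k/\lambda)^q\le6^{-q}g .
\]
Since $\|z\|_{\ell^0}=k$, we obtain $\Psi(z)\le k+g/2$.

Now let $\|x-x^*\|_{\ell^\infty}\le t_{k+1}/4$. As $x^*_{n_j}=0$, we have $|x_{n_j}|\le t_j/4$ for $j\le k+1$. The $i_j$-th component of the residual is
\[
(Ax-y^*)_{i_j}=i_j^{-s}x_{i_j}+u_j\Big(\frac{x_{n_j}}{t_j}+\frac{x_{n_{j-1}}}{t_{j-1}}-1\Big),
\]
without the second fraction if $j=1$. So for each $j\le k+1$, either $x_{i_j}\ne0$ or this component has modulus at least $u_j/2$. Consequently,
\[
\Psi(x)\ge\sum_{j\le k+1}\min\big\{1,(u_j/(2\lambda))^q\big\}=k+g,
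\]
where we used $2\lambda<12\varepsilon_{k-1}\le u_k$. Finally, \eqref{eq:F2} gives $g/2\ge c_0k^{-(2b-a)q}$.
\end{proof}

\begin{remark}\label{rem:tools}
We record three simple facts about Example~\ref{ex} with the penalty \eqref{eq:R}.

(a) \emph{Splitting.} Let $G:=\{i_k,n_k:k\in\mathbb N\}$ and $B:=\{1\}\cup\{m_k:k\in\mathbb N\}$. Denote by $x_G,x_B$ the restrictions of a sequence, extended by zero. The operator \eqref{eq:A} is block diagonal with respect to $G$ and $B$, and every term of \eqref{eq:Tik} is a sum over components. Hence, if $x$ is a minimizer for the data $\yd$, then $x_G$ and $x_B$ are minimizers for $\yd_G$ and $\yd_B$, respectively.

(b) \emph{Scaling.} For $\mu>0$, the element $x$ is a minimizer for $(\yd,\alpha,\eta)$ if and only if $x/\mu$ is a minimizer for $(\yd/\mu,\alpha\mu^{-q},\eta\mu^p)$.

(c) \emph{Choice of an index.} Let $b>0$, let $\delta$ be small, and let $\delta^2\le r\le4$. Then the first two indices $k$ with $d_k\le r$ satisfy $k\le CL$ and $d_k\ge rL^{-C}$. This follows from $d_k\le\tau^{-1}k^\nu(k!)^{-b}$ and \eqref{eq:F3}.
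\end{remark}

\section{Convergence rates and matching lower bounds}\label{se3}

In this section the penalty \eqref{eq:R} is fixed. Given the class $\X_b$, let $K=K(\delta)$ be the least positive integer with $(K!)^{-b}\le\delta$, and let $P_K$ be the projection onto the first $K$ components. For $\delta\to0$ we have
\begin{equation}\label{eq:K}
K\sim L/b,\qquad\delta^{-1/b}\le K!<K\delta^{-1/b},\qquad\sum_{k>K}(k!)^{-b}\le\delta .
\end{equation}
Note also that $e^{CL}=\delta^{o(1)}$. We shall use the following consequence of convexity:
\begin{equation}\label{eq:conv}
\tfrac1p|\xi|^p-\tfrac1p|\xi'|^p\le|\xi-\xi'|\qquad(|\xi|\le1,\ \xi'\in\mathbb R).
\end{equation}

We start with the upper bounds. The idea is to place $\lambda$ in a gap between the sizes of the components of $\xdag$.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:A} and~\ref{ass:x} hold with $b>a/2>0$, and let $\R$ be given by \eqref{eq:R}. There are $C,\delta_0>0$, depending only on $s,a,M,b,p,q,\eta$, with the following property. For every $0<\delta\le\delta_0$ there is $\alpha>0$, depending on $\delta$ and $\xdag$, such that for all data with \eqref{eq:noise} every minimizer satisfies
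\[
\|\xad-\xdag\|_{\ell^1}\le
\begin{cases}
C\,L^{-(2b-a)q/p}&\text{if }a/2<b\le a,\\
e^{CL}\,\delta^{1-a/b}&\text{if }b>a.
\end{cases}
\]
\end{thm}

\begin{proof}
\emph{Step 1: finding a gap.} Arrange $1,\dots,K$ as $\pi_1,\dots,\pi_K$ so that $v_j:=\pi_j^{-s}|\xdag_{\pi_j}|$ is non-increasing, and put
\[
U_j:=2\delta+\sum_{j<i\le K}v_i\qquad(0\le j\le K).
\]
Let $0<\theta\le1/4$, to be specified in Step~3. Let $N$ minimize $\theta^{-j}U_j$ over $0\le j\le K$, and write $U:=U_N$. Comparison with $j=K$ gives
\begin{equation}\label{eq:U}
U\le2\delta\,\theta^{-K}.
\end{equation}
For $1\le l\le N$, comparison with $j=N-l$ gives $(\theta^{-l}-1)U\le U_{N-l}-U\le l\,v_{N-l+1}$, and therefore
\begin{equation}\label{eq:v}
v_{N-l+1}\ge\frac{\theta^{-l}U}{2l}.
\end{equation}

\emph{Step 2: missing components.} Let $z$ be the restriction of $\xdag$ to $\{\pi_1,\dots,\pi_N\}$. By Assumption~\ref{ass:A}, \eqref{eq:noise} and \eqref{eq:K}, we have $\|Az-\yd\|\le MU$. Suppose that $\lambda\ge2MU$, so that $\zeta:=(MU/\lambda)^q\le1/2$ and $\delta\le\lambda$. Every minimizer $x$ satisfies
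\begin{equation}\label{eq:min}
\big(\|Ax-\yd\|/\lambda\big)^q+\|x\|_{\ell^0}+\R(x)\le\zeta+N+\R(z),
\end{equation}
and $\R(z)\le R_0:=\eta\sum_k(k!)^{-b}$. Let $l\in\{0,\dots,N\}$ be the least number such that $\pi_1,\dots,\pi_{N-l}$ all lie in the support of $x$. Then $\|x\|_{\ell^0}\ge N-l$, and \eqref{eq:min} yields
\begin{equation}\label{eq:res}
\|A(x-\xdag)\|\le(l+2+R_0)\lambda .
\end{equation}
If $l\ge1$, then $x$ vanishes at $\pi_{N-l+1}$. By \eqref{eq:coord} and \eqref{eq:res}, this gives $v_{N-l+1}\le MK^a(3+R_0)l\lambda$. Together with \eqref{eq:v},
\begin{equation}\label{eq:l}
l^{-2}\theta^{-l}\,U\le C_1K^a\lambda,\qquad C_1:=2M(3+R_0).
\end{equation}
The left-hand side is non-decreasing in $l\ge1$, because $\theta\le1/4$.

\emph{Step 3: the parameters.} If $b>a$, take
\[
\theta:=(4MC_1K^a)^{-1},\qquad\lambda:=2MU .
\]
Then \eqref{eq:l} fails for all $l\ge1$, so $l=0$. From \eqref{eq:U}, \eqref{eq:K} and $K^K\le e^KK!$ we obtain $\lambda\le e^{CL}\delta^{1-a/b}$.

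If $a/2<b\le a$, take
\[
\theta:=2e^bK^{-b},\qquad\lambda:=\frac{U}{8C_1K^a\theta^2}.
\]
Since $2b>a$, the requirements $\theta\le1/4$ and $\lambda\ge2MU$ hold for small $\delta$. Now \eqref{eq:l} fails for all $l\ge2$, so $l\le1$. Moreover,
\[
\zeta\le CK^{-(2b-a)q},\qquad U\le2\delta(K!)^b2^{-K}\le2K^b2^{-K},\qquad\lambda\le CK^{3b-a}2^{-K}.
\]

\emph{Step 4: the error.} In both cases, \eqref{eq:coord} and \eqref{eq:res} give
\[
\rho:=\|P_K(x-\xdag)\|_{\ell^1}\le CK^{s+a+1}\lambda .
\]
This bound tends to zero with $\delta$. By \eqref{eq:conv}, $\R(P_Kx)\ge\R(P_K\xdag)-\eta\rho\ge\R(z)-\eta\rho$. With $w:=x-P_Kx$, inequality \eqref{eq:min} therefore implies, for small $\delta$,
\[
\|w\|_{\ell^0}+\R(w)\le l+\zeta+\eta\rho<l+1 .
\]
If $l=0$, then $w=0$. If $l=1$, then either $w=0$, or $w$ has exactly one nonzero component and $\frac\eta p\|w\|_{\ell^1}^p\le\zeta+\eta\rho$. Since $\|x-\xdag\|_{\ell^1}\le\rho+\|w\|_{\ell^1}+\delta$, both assertions follow from the bounds of Step~3.
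\end{proof}

\begin{remark}
The dependence of $\alpha$ on $\xdag$ can be removed. The element $\hat x:=\sum_{k\le K}\langle\omega_k,\yd\rangle e_k$ satisfies $\|\hat x-\xdag\|_{\ell^1}\le C\delta L^{s+a+1}$. Choose $\alpha$ and a minimizer for which $\|\xad-\hat x\|_{\ell^1}$ is within $\delta$ of its infimum. By the triangle inequality, this a posteriori rule attains the rates of Theorem~\ref{thm:upper}. The rule is of theoretical interest only, since $\hat x$ already has a better error bound.
\end{remark}

We turn to the lower bounds. In the next lemma, the constant must be uniform in the weight, because we shall rescale the problem.

\begin{lemma}\label{lem:lower}
Let $\eta_0>0$, and choose $\tau$ in Example~\ref{ex} so that $\eta_0\tau^p\le c_0/2$. There is $c>0$ such that the following statements hold for the penalty \eqref{eq:R} and all $0<\eta\le\eta_0$.
\begin{itemize}
\item[(a)] If $k\ge1$ and $\lambda\ge6\varepsilon_k$, then every minimizer $x$ for the data $y^*$ satisfies $\|x-x^*\|_{\ell^\infty}\ge ck^{-\nu}$.
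\item[(b)] If $b>0$, $\delta$ is small and $\lambda\ge\delta^2$, then every minimizer $x$ for the data $y^*$ satisfies $\|x-x^*\|_{\ell^\infty}\ge cL^{-\nu}$.
\item[(c)] If $b>0$ and $\delta$ is small, then there is $\tilde y$ with $\|\tilde y-y^*\|\le\delta/2$ such that, for every $\alpha>0$, every minimizer $x$ for the data $\tilde y$ satisfies $\|x-x^*\|_{\ell^\infty}\ge cL^{-\nu}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) First let $6\varepsilon_k\le\lambda<6\varepsilon_{k-1}$ with $k\ge2$, and suppose that $\|x-x^*\|_{\ell^\infty}\le t_{k+1}/4$. With $z$ from Lemma~\ref{lem:gap}, minimality reads $\Psi(x)+\R(x)\le\Psi(z)+\R(z)$. Hence \eqref{eq:gap} and \eqref{eq:conv} give
\[
c_0k^{-\nu p}\le\R(z)-\R(x)\le\eta_0t_k^p+\eta_0\sum_{j<k}|x_{i_j}-x^*_{i_j}| .
\]
The first term on the right is at most $\frac12c_0k^{-\nu p}$. Minimality also gives
\[
\|A(x-x^*)\|\le\lambda\,(k+1+\R(z))^{1/q}\le Ck2^{-k}.
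\]
By \eqref{eq:coord} and $i_j\le6k$, the second term is thus at most $Ck^{s+a+2}2^{-k}$. This is a contradiction for $k\ge k_0$, where $k_0\ge2$ does not depend on $\eta\le\eta_0$. So $\|x-x^*\|_{\ell^\infty}>t_{k+1}/4$ for these $k$.

If $\lambda\ge6\varepsilon_{k_0-1}$, comparison with $0$ shows that $\|x\|_{\ell^0}\le N_0$ for a fixed integer $N_0$. Then $\|x-x^*\|_{\ell^\infty}\ge\min_{j\le N_0+1}x^*_{i_j}>0$. Since $(t_k)$ is non-increasing and $t_{k+1}\ge2^{-\nu}\tau k^{-\nu}$, the two cases together prove (a).

(b) Since $6\varepsilon_k\le(k!)^{-b}$, some $k\le CL$ satisfies $6\varepsilon_k\le\delta^2$. Now apply (a).

(c) Let $k$ be the first index with $d_k\le\delta/4$, and put $\tilde y:=y^*+Ae_{m_k}$. Then $\|\tilde y-y^*\|\le\delta/2$, and $d_k=\delta^{1+o(1)}$ by Remark~\ref{rem:tools}(c). If $\lambda\ge\delta^2$, apply (b) to $x_G$, which is a minimizer for $\tilde y_G=y^*$. If $\lambda<\delta^2$, compare $x_B$ with $e_{m_k}$ to get
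\[
d_k|x_{m_k}-1|\le\|A(x_B-e_{m_k})\|\le(1+\eta_0)\lambda=o(d_k).
\]
Hence $x_{m_k}\ge1/2$, whereas $x^*_{m_k}=0$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $a,b>0$ and $s\ge0$, let Assumption~\ref{ass:Y} hold, and let $\R$ be given by \eqref{eq:R}. For all sufficiently large $M$ there is $A\in\A(s,a,M)$, compact if $s>0$, with the following properties.
\begin{itemize}
\item[(a)] If $b\le a/2$, there are $\xdag\in\X_b$ and $c>0$ such that, for the exact data $\yd=A\xdag$, all minimizers satisfy
\[
\|\xad-\xdag\|_{\ell^\infty}\ge c\qquad\text{for all }\alpha>0 .
\]
\item[(b)] If $a/2<b\le a$, there are $\xdag\in\X_b$ and $c>0$ such that, for every small $\delta$ and suitable data with \eqref{eq:noise}, all minimizers satisfy
\[
\|\xad-\xdag\|_{\ell^\infty}\ge c\,L^{-(2b-a)q/p}\qquad\text{for all }\alpha>0 .
\]
\item[(c)] If $b>a$ and $\kappa>1-a/b$, then for every small $\delta$ there are a sparse $\xdag\in\X_b$, depending on $\delta$, and data with \eqref{eq:noise} such that all minimizers satisfy
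\[
\|\xad-\xdag\|_{\ell^\infty}\ge\delta^\kappa\qquad\text{for all }\alpha>0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
We use Lemmas~\ref{lem:class} and~\ref{lem:lower} with $\eta_0=\eta$.

(a) Take Example~\ref{ex} with the pair $(2b,b)$ in place of $(a,b)$, and let $\xdag=x^*$. Then $A\in\A(s,2b,M_0)\subset\A(s,a,M_0)$ and $\nu=0$. Since $\varepsilon_k\to0$, Lemma~\ref{lem:lower}(a) applies to every $\lambda>0$.

(b) Take Example~\ref{ex} with the pair $(a,b)$, let $\xdag=x^*$, and apply Lemma~\ref{lem:lower}(c).

(c) Take Example~\ref{ex} with the pair $(a,a)$, so that $0\le x_n^*\le(n!)^{-a}$. The number $K$ still refers to $\X_b$. Fix $1-a/b<\kappa<1$ and put $\mu:=\delta^\kappa$. For small $\delta$ we claim that
\begin{equation}\label{eq:trunc}
\mu P_Kx^*\in\X_b,\qquad\|\mu x^*-\mu P_Kx^*\|_{\ell^1}=o(\delta).
\end{equation}
Indeed, \eqref{eq:K} gives $(K!)^{a-b}=\delta^{1-a/b+o(1)}\ge\mu$, which proves the inclusion. The norm is at most $C\mu(K!)^{-a}\le C\delta^{\kappa+a/b}$.

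Let $\xdag:=\mu P_Kx^*$ and $\yd:=\mu\tilde y$, with $\tilde y$ from Lemma~\ref{lem:lower}(c). Then \eqref{eq:noise} holds for small $\delta$. By Remark~\ref{rem:tools}(b), $\xad/\mu$ is a minimizer for the data $\tilde y$ and the weight $\eta\mu^p\le\eta_0$. Hence, uniformly in $\alpha$,
\[
\|\xad-\xdag\|_{\ell^\infty}\ge c\mu L^{-\nu}-o(\delta)=\delta^{\kappa+o(1)}.
\]
As $\kappa$ may be arbitrarily close to $1-a/b$, the assertion follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. The lower bounds hold in $\ell^\infty$, and so they also apply to the $\ell^2$-error studied in \cite{WLMC13}.

\section{The special case $\R(x)=\frac\eta2\|x\|_{\ell^2}^2$ with a variable weight}\label{se4}

Section~4 of \cite{WLHC} examines how the weight $\eta$ enters the error constants. One may hope to repair the method by letting $\eta$ depend on the data. We show that this restores convergence for every $b>0$. However, the exponent exceeds the value $1/2$, familiar from quadratic regularization, only when $b>2a$. We write $x^\delta_{\alpha,\eta}$ for the minimizers and put
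\[
\sigma:=\max\{1/2,\,1-a/b\}.
\]

\begin{thm}\label{thm:two}
Let $p=q=2$, $s\ge0$ and $a,b>0$.
\begin{itemize}
\item[(a)] Let Assumptions~\ref{ass:A} and~\ref{ass:x} and the bound \eqref{eq:noise} hold, and let $\delta$ be small. For $\alpha=\delta^2$ and $\eta=1/\delta$, every minimizer satisfies $\|x^\delta_{\alpha,\eta}-\xdag\|_{\ell^1}\le CL\sqrt\delta$. Consequently, a suitable pair $(\alpha,\eta)$ gives an error of at most $\delta^{\sigma+o(1)}$, uniformly over $\A(s,a,M)$ and $\X_b$.
\item[(b)] Let $Y=\ell^2$ and let $M$ be sufficiently large. There is $A\in\A(s,a,M)$, compact if $s>0$, with the following property. For every $\kappa>\sigma$ and every small $\delta$, there are a sparse $\xdag\in\X_b$, depending on $\delta$, and data with \eqref{eq:noise} such that all minimizers satisfy
\[
\|x^\delta_{\alpha,\eta}-\xdag\|_{\ell^\infty}\ge\delta^\kappa\qquad\text{for all }\alpha,\eta>0 .
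\]
\end{itemize}
\end{thm}

\begin{proof}
Write $x$ for a minimizer.

(a) We adapt the classical argument for a source condition. Put $h:=x-\xdag$. By \eqref{eq:coord}, $|\langle\xdag,h\rangle|\le W\|Ah\|$ with $W:=M\sum_kk^{s+a}(k!)^{-b}$. Comparison with $P_K\xdag$, whose residual is at most $(M+1)\delta$, yields
\[
\tfrac12\|Ax-\yd\|^2+\delta^2\|x\|_{\ell^0}+\tfrac\delta2\|h\|_{\ell^2}^2
\le\tfrac12(M+1)^2\delta^2+K\delta^2+\delta W\big(\|Ax-\yd\|+\delta\big).
\]
By Young's inequality, $\|x\|_{\ell^0}\le CK$ and $\|h\|_{\ell^2}^2\le CK\delta$. So $x-P_K\xdag$ has at most $CK$ nonzero components and an $\ell^2$-norm of at most $C\sqrt{K\delta}$. The Cauchy--Schwarz inequality and \eqref{eq:K} give $\|h\|_{\ell^1}\le CK\sqrt\delta$. If $b>2a$, the exponent $\sigma$ is attained by Theorem~\ref{thm:upper} with $\eta=1$.

(b) Take Example~\ref{ex} with the pair $(a,a)$, and with $\tau$ as in Lemma~\ref{lem:lower} for $\eta_0=1$. Fix $\sigma<\kappa<1$ and put
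\[
\mu:=\delta^\kappa,\qquad\zeta:=\kappa-\tfrac12\in(0,\tfrac12),\qquad\beta:=\alpha\eta .
\]
It suffices to prove the lower bound $\delta^{\kappa+o(1)}$, uniformly in $(\alpha,\eta)$. The relations \eqref{eq:trunc} remain valid; for $b\le a$ the inclusion is trivial. Let $k$ be the first index with $d_k\le\delta/(4\mu)$. Then $\mu d_k=\delta^{1+o(1)}$ by Remark~\ref{rem:tools}(c). Define
\[
\xdag:=e_1+\mu P_Kx^*\in\X_b,\qquad\bar x:=e_1+\mu e_{m_k},\qquad\yd:=\mu y^*+A\bar x .
\]
We have $\|\yd-A\xdag\|\le2\mu d_k+o(\delta)\le\delta$. There are three cases.

\emph{Case 1: $\alpha\le\delta^{2+3\zeta}$ and $\beta\le\delta^{1+\zeta}$.} Here the noise is amplified. Put $h:=x_B-\bar x$. Since $\mu/d_k=\delta^{2\zeta+o(1)}\to0$,
\[
|\langle\bar x,h\rangle|\le\big(\|\omega_1\|_{Y^*}+\mu/d_k\big)\|Ah\|\le4\|Ah\| .
\]
Comparing $x_B$ with $\bar x$, we get $\frac12\|Ah\|^2\le2\alpha+4\beta\|Ah\|$. Hence
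\[
d_k|x_{m_k}-\mu|\le\|Ah\|\le2\sqrt\alpha+8\beta\le10\,\delta^{1+\zeta}=o(\mu d_k).
\]
Thus $x_{m_k}\ge\mu/2$, whereas $\xdag_{m_k}=0$.

\emph{Case 2: $\alpha>\delta^{2+3\zeta}$ and $\eta\le\mu^{-2}$.} Here the decoys act. By Remark~\ref{rem:tools}(a) and (b), $x_G/\mu$ is a minimizer for the data $y^*$, the weight $\eta\mu^2\le1$ and the parameter $\lambda=\sqrt{2\alpha}/\mu\ge\delta^2$. Lemma~\ref{lem:lower}(b) and \eqref{eq:trunc} bound the error from below by $c\mu L^{-\nu}-o(\delta)$.

\emph{Case 3: all other pairs.} Here the bias of the first component spreads to another component. Either $\alpha\le\delta^{2+3\zeta}$ and $\beta>\delta^{1+\zeta}$, or $\alpha>\delta^{2+3\zeta}$ and $\eta>\delta^{-1-2\zeta}$. In both situations,
\begin{equation}\label{eq:beta}
\beta>\delta^{1+\zeta},\qquad\beta^2>\delta^{-\zeta}\alpha .
\end{equation}
We may assume $x_1\ge1/2$, since otherwise the error exceeds $1/2$. Comparing $x_B$ with $0$ gives $\beta x_1^2\le\|A\bar x\|^2\le4$, so $\beta\le16$. By Remark~\ref{rem:tools}(c), there is $j\ne k$ with
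\[
j\le CL,\qquad\sqrt\beta\,L^{-C}\le d_j\le\sqrt\beta .
\]
Let $w:=\yd-Ax$. A small change of a nonzero component does not affect $\|x\|_{\ell^0}$, so
\begin{equation}\label{eq:stat}
\langle Ae_n,w\rangle=\beta x_n\qquad\text{whenever }x_n\ne0 .
\end{equation}
In particular, $w_1=\beta x_1\ge\beta/2$. Since $\yd_{m_j}=0$, we also have
\[
\langle Ae_{m_j},w\rangle=d_jj^{-2}w_1-d_j^2x_{m_j}.
\]
Suppose that $x_{m_j}=0$. Adding a suitable multiple of $e_{m_j}$ to $x$ would change $\Phi_\alpha^\delta$ by
\[
\alpha-\frac{(d_jj^{-2}w_1)^2}{2(\|Ae_{m_j}\|^2+\beta)}\le\alpha-\frac{\beta d_j^2}{24j^4}\le\alpha-\beta^2L^{-C}.
\]
By \eqref{eq:beta}, this is negative for small $\delta$, which contradicts minimality. So \eqref{eq:stat} applies to $n=m_j$ and gives
\[
x_{m_j}=\frac{d_jj^{-2}w_1}{d_j^2+\beta}\ge\frac{d_j}{4j^2}\ge\delta^{(1+\zeta)/2}L^{-C}\ge\mu,
\]
because $(1+\zeta)/2<\kappa$. As $\xdag_{m_j}=0$, the proof is complete.
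\end{proof}

\section{Further examples and extended discussion}\label{se5}

\subsection{General convex functionals and nearly diagonal operators}
The framework of \cite{WLHC} admits general convex functionals $\R$. The divergence cannot be avoided by choosing another one that is finite on $\ell^1$. It also occurs under a two-sided estimate of the operator.

\begin{thm}\label{thm:general}
Let $\R:\ell^2\to[0,\infty]$ be convex, lower semi-continuous, stabilizing and finite on $\ell^1$. In each of the following situations there are $A$, $\xdag$ and $c>0$ such that, for the exact data $\yd=A\xdag$, all minimizers of \eqref{eq:Tik} satisfy
\[
\|\xad-\xdag\|_{\ell^1}\ge c\qquad\text{for all }\alpha>0 .
\]
\begin{itemize}
\item[(a)] Assumption~\ref{ass:Y} holds and $0<b\le a/2$. Here $\xdag\in\X_b$, and $A\in\A(s,a,M)$ for some $M$.
\item[(b)] We have $q=2$, $Y=\ell^2$, $s>0$ and $0<\gamma<1$. Here $|\xdag_n|\le\gamma^n$ for all $n$, and $A\in\A(s,0,M)$ is compact with
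\[
C^{-1}\sum_nn^{-2s}x_n^2\le\|Ax\|^2\le C\sum_nn^{-2s}x_n^2\qquad(x\in\ell^2),
\]
where $M$ and $C$ depend on $s$, $\gamma$ and $\R$.
\end{itemize}
\end{thm}

\begin{proof}
Take Example~\ref{ex} with the pair $(2b,b)$ in case (a) and $(0,0)$ in case (b), and let $\xdag=x^*$. In both cases $\nu=0$ and $t_k=\tau$. The restriction of $\R$ to the Banach space $\ell^1$ is finite, convex and lower semi-continuous, and hence continuous. Since $c_0$ depends only on $b$ and $q$, we can choose $\tau$ so that
\[
|\R(v)-\R(0)|<c_0/2\qquad\text{whenever }\|v\|_{\ell^1}\le2\tau .
\]
Apply Lemma~\ref{lem:class} with $\gamma\le\tau/2$, decreasing the given $\gamma$ in case (b) if necessary. Then $\|x^*\|_{\ell^1}\le\tau$.

Let $\lambda<6\varepsilon_1$, and suppose that a minimizer $x$ satisfies $\|x-x^*\|_{\ell^1}\le\tau/4$. Both $x$ and the element $z$ of Lemma~\ref{lem:gap} have $\ell^1$-norm at most $2\tau$, so $\R(z)-\R(x)<c_0$. By \eqref{eq:gap}, $\Psi(x)\ge\Psi(z)+c_0$. This contradicts minimality. For $\lambda\ge6\varepsilon_1$, comparison with $0$ bounds $\|x\|_{\ell^0}$ uniformly. Since $x^*$ is not sparse, the error is again bounded away from zero.

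It remains to verify the two-sided estimate in (b). By \eqref{eq:A}, $A=(I+T)D$, where $D$ is the diagonal part of $A$ and
\[
Tf_{n_k}=\vartheta^{-2}f_{i_k}+\vartheta^{-1}f_{i_{k+1}},\qquad Tf_{m_k}=k^{-2}f_1,\qquad Tf_1=Tf_{i_k}=0 .
\]
The operator $T$ is bounded and $T^2=0$, so $I+T$ is boundedly invertible. By \eqref{eq:F4}, the $n$-th entry of $D$ lies between $n^{-s}$ and $2^sn^{-s}$.
\end{proof}

Diagonal operators do not reveal this effect. Consider $D$ itself, with the penalty \eqref{eq:R} and exact data. Each component of a minimizer then lies between $0$ and $\xdag_n$ and tends to $\xdag_n$ as $\alpha\to0$. By dominated convergence, the method converges in $\ell^1$ for every $\xdag\in\ell^1$. So an isomorphism of the data space can destroy convergence.

\subsection{Extended discussion}
The proof of Theorem~\ref{thm:upper} explains the two thresholds in \eqref{eq:main}. Assumption~\ref{ass:A} allows the $k$-th column to be imitated with a relative error of about $k^{-a}$. If $b>a$, the solution drops by more than this factor in one step, and $\alpha$ can be chosen so that no imitation pays. If $a/2<b\le a$, it drops that much only in two steps. One wrong component may then survive, and only the convex penalty limits its size, which leads to the logarithmic rate. If $b\le a/2$, replacing two true components by one decoy can pay at every scale.

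There is no conflict with the linear rate of \cite{WLHC}, whose constant depends on the smallest nonzero component of $\xdag$. Theorems~\ref{thm:lower}(c) and~\ref{thm:two}(b) show that this rate cannot hold uniformly over the sparse elements of $\X_b$, for any $b$.

Our results concern global minimizers and the worst case over a class of operators. They do not decide the behavior of a particular operator, such as the Ces\`aro operator, and the lower bounds are proved only for large $M$. In the H\"older regimes we have determined the exponent but not the factor $\delta^{o(1)}$. We have not shown that the sequential discrepancy principle attains the upper bounds, although it is subject to all of the lower bounds.

\begin{thebibliography}{9}

\bibitem{BFH13} M.~Burger, J.~Flemming and B.~Hofmann, \emph{Convergence rates in $\ell^1$-regularization if the sparsity assumption fails}, Inverse Problems 29 (2013), 025013.

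\bibitem{DT96} R.~A.~DeVore and V.~N.~Temlyakov, \emph{Some remarks on greedy algorithms}, Adv. Comput. Math. 5 (1996), 173--187.

\bibitem{FG18} J.~Flemming and D.~Gerth, \emph{Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization}, J. Inverse Ill-Posed Probl. 26 (2018), 85--94.

\bibitem{Lorenz08} D.~A.~Lorenz, \emph{Convergence rates and source conditions for Tikhonov regularization with sparsity constraints}, J. Inverse Ill-Posed Probl. 16 (2008), 463--478.

\bibitem{MH21} P.~Miller and T.~Hohage, \emph{Maximal spaces for approximation rates in $\ell^1$-regularization}, Numer. Math. 149 (2021), 341--374.

\bibitem{PH25} R.~Plato and B.~Hofmann, \emph{Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces}, arXiv:2510.16821 (2025).

\bibitem{WLHC} W.~Wang, S.~Lu, B.~Hofmann and J.~Cheng, \emph{Tikhonov regularization with $\ell^0$-term complementing a convex penalty: $\ell^1$-convergence under sparsity constraints}, J. Inverse Ill-Posed Probl. 27 (2019), doi:10.1515/jiip-2019-0008. Numbering refers to arXiv:1810.08775.

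\bibitem{WLMC13} W.~Wang, S.~Lu, H.~Mao and J.~Cheng, \emph{Multi-parameter Tikhonov regularization with the $\ell^0$ sparsity constraint}, Inverse Problems 29 (2013), 065018.

\end{thebibliography}

\end{document}
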